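\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\bphi}{\bar\phi}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}

\title{Gradient Descent with Any Stepsize Finds the Global Maximum Margin in Wide Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For logistic regression on linearly separable data, gradient descent (GD) finds the max-margin classifier with any constant stepsize, even at the \emph{edge of stability}. For neural networks on general data, the known guarantees are weaker, even for gradient flow: they give only a stationary point of the margin, or they obtain global optimality from unverified assumptions on the trajectory. We prove global margin maximization with no assumption on the trajectory. We train both layers of a two-layer network with a smooth ReLU-type activation, such as softplus, GELU or SiLU, from a Gaussian initialization of sufficiently large variance. For almost every set of inputs, every labeling and \emph{any} constant stepsize, if the width is large enough, then with high probability GD drives the logistic risk to zero and the normalized margin converges to the \emph{global} maximum margin over ReLU networks of all widths. The limit is exact at finite width, although our width threshold is not quantitative. The proof shows that the normalized loss derivatives must freeze over long time windows, and that on such a window a few neurons outgrow any network whose margin is suboptimal.
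\end{abstract}

\section{Introduction}

A model with many parameters can fit its training data in many ways, and the optimizer decides which one is returned. For \emph{gradient descent} (GD) on a linear classifier, this \emph{implicit bias} is well understood. The following result is due to \citet{soudry} and \citet{ji19} for small stepsizes, and to \citet{wu23} for all stepsizes.

\begin{known}[Linear models, informal]
On linearly separable, non-degenerate data, GD with any constant stepsize drives the logistic risk to zero, and its normalized margin converges to the largest margin of any linear classifier.
\end{known}

Two features make this statement useful. It covers the \emph{edge of stability} (EoS) \citep{cohen21}, where the stepsize is so large that the risk oscillates. It also identifies the limit as a \emph{global} optimum, so margin-based generalization bounds apply to the output of GD.

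The linear theory is meant as a model for neural networks, and \citet{wu23} also report experiments on the margin of a homogeneous network trained with large stepsizes. For networks, however, the general theory stops at first-order conditions. Once the risk is small enough, GD approaches a Karush--Kuhn--Tucker (KKT) point of the margin problem \citep{lyu20,cai25}. The problem is nonconvex, and a KKT point can be far from optimal \citep{vardi}. \citet{chizat20} showed that gradient flow on an infinitely wide two-layer network reaches the global optimum, \emph{provided} that the normalized parameters and the normalized loss derivatives both converge. To our knowledge, hypotheses of this kind have been avoided only for special data or for modified algorithms. This leaves a basic question:
\begin{center}
\textit{Does plain GD on a neural network find the largest possible margin,\\ and does it still do so when the stepsize is large?}
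\end{center}

\paragraph{Contributions.}
We answer both parts affirmatively for wide two-layer networks with smooth ReLU-type activations. For almost every dataset and a Gaussian initialization of large enough variance, GD minimizes the logistic risk at a rate of $O(1/t)$, and its normalized margin converges to the maximum margin over two-layer ReLU networks of \emph{all} widths. In the usual $1/\sqrt m$ parameterization, this holds for any stepsize $\eta$ once the width satisfies $m\ge C(1+\eta^2)$, where $C$ does not depend on $\eta$ or on the number of steps. The data need not be linearly separable. The algorithm uses no weight decay, injected noise or frozen layer.

We highlight three further points.
\begin{enumerate}[leftmargin=5mm]
\item The global optimum is reached \emph{exactly} at a finite width. The result also covers the mean-field parameterization and all scalings in between.
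\item As a consequence, GD learns every distribution with a density that some two-layer ReLU network separates with margin $\gamma$. Its limiting test error is $O(1/(\gamma\sqrt n))$, with no explicit dependence on the dimension.
\item Our proof does not need the trajectory to converge. We show that for generic data the margin problem has only finitely many KKT multipliers, across all widths. This forces the normalized loss derivatives to be nearly constant on one of boundedly many time windows, which is enough for an escape argument.
\end{enumerate}
The result is qualitative. The constant $C$ comes from a compactness argument and can be enormous, so the theorem describes what GD converges to and is not an efficiency guarantee.

\section{Related Works}

\textbf{Implicit bias.}~
For homogeneous networks that already separate the data, \citet{lyu20} show that a smoothed margin increases and that the limit directions are KKT points. \citet{ji20} prove directional convergence for gradient flow. \citet{cai25} extend these results to nearly homogeneous networks, such as ours, under a strong separability condition. Our Lemma~\ref{lem:stable} adapts this line of argument. None of these KKT results distinguishes good KKT points from bad ones.

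\textbf{Global margin maximization.}~
The closest work is \citet{chizat20}, which builds on \citet{chizat18}. We take from them the idea that a suboptimal limit is destabilized by neurons near the maximizers of the dual function. We compare the two results in Section~\ref{sec:main}. \citet{ji20} obtain a nearly optimal margin at finite width by assuming that the limiting neuron directions cover the sphere. \citet{telgarsky} proves global margin maximization when the inner weights are not allowed to rotate. \citet{wei} use weak regularization and an infinite-width dynamics that keeps injecting fresh neurons. Unmodified gradient flow has been analyzed on special data, such as orthogonally separable data \citep{phuong} and symmetric linearly separable data \citep{lyu21}. The last paper also shows that a small initialization can lead to a suboptimal margin.

\textbf{Edge of stability.}~
After \citet{wu23}, the work of \citet{wu24} showed that large stepsizes accelerate logistic regression. The length of the oscillatory phase has since been studied by \citet{crawshaw}, \citet{wen} and \citet{gong}. For networks, \citet{wu24} bound the risk in the kernel regime, with a width that grows with the number of steps. \citet{cai24} train the inner layer and prove that the margin improves once the risk is small; they verify this condition for linearly separable data. \citet{nguyen} determine the implicit bias of large-stepsize GD for one minimal ReLU classifier on data that are not linearly separable. Our treatment of the oscillatory phase (Lemma~\ref{lem:eos}) is a perceptron argument in the style of \citet{ji20b} and \citet{wu24}. As in the linear case, GD eventually becomes stable in our setting. Regimes with persistent oscillation are studied by \citet{damian} and \citet{cohen25}.

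\section{Preliminaries}

Let $(x_i,y_i)_{i=1}^n$ be training data with $x_i\in\R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. A \emph{neuron} is a vector $\theta=(a,w)\in\R^{1+d}$, and a network is a tuple $\Theta=(\theta_1,\dots,\theta_m)$. The predictor and the risk are
\[
f(x;\Theta):=\frac{\alpha}{m}\sum_{j=1}^m a_j\,\sigma(w_j^\top x),\qquad
L(\Theta):=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(x_i;\Theta)}\big).
\]
The output scale $\alpha\ge1$ is arbitrary. The choice $\alpha=\sqrt m$ is the neural tangent parameterization, and $\alpha=1$ is the mean-field parameterization. We study
\begin{equation}\label{eq:gd}
\Theta_{t+1}=\Theta_t-\eta\nabla L(\Theta_t),\qquad \theta_{1,0},\dots,\theta_{m,0}\ \text{i.i.d.}\ \mathcal N(0,\rho^2I_{1+d}). \tag{GD}
\end{equation}
We write $h:=\eta\alpha/m$ and $z_+:=\max\{z,0\}$.

\begin{assumption}[Smooth ReLU-type activation]\label{as:act}
The function $\sigma$ has a Lipschitz derivative, and
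\[
\sup_z|\sigma(z)-z_+|<\infty,\qquad \sup_z\,(1+|z|)\,\big|\sigma'(z)-\mathbf 1\{z>0\}\big|<\infty .
\]
\end{assumption}
Softplus, GELU and SiLU satisfy Assumption~\ref{as:act}. With large weights such a network behaves like a ReLU network, so the ReLU margin is the relevant benchmark.

Let $\Sph$ be the unit sphere of $\R^{1+d}$ and let $\Delta$ be the probability simplex in $\R^n$. For $q\in\Delta$, put
\[
\phi_i(\theta):=y_i\,a\,\sigma(w^\top x_i),\quad \bphi_i(\theta):=y_i\,a\,(w^\top x_i)_+,\quad
\phi_q:=\sum_iq_i\phi_i,\quad \bphi_q:=\sum_iq_i\bphi_i .
\]

\begin{definition}[Margins]
The \emph{normalized margin} of a network and the \emph{global maximum margin} are
\[
\gamma(\Theta):=\frac{\min_i\sum_j\phi_i(\theta_j)}{\sum_j\|\theta_j\|^2},\qquad
\gamma^*:=\max_{\nu}\ \min_i\int\bphi_i\,d\nu ,
\]
where $\nu$ ranges over the probability measures on $\Sph$.
\end{definition}
A nonzero network defines a probability measure $\nu_\Theta$ that puts mass proportional to $\|\theta_j\|^2$ at $\theta_j/\|\theta_j\|$. Since $\bphi_i$ is $2$-homogeneous, $\gamma^*$ is the largest normalized margin of a ReLU network of any width; by Carath\'eodory's theorem, $n+1$ neurons attain it. Up to a factor of $2$, it is the variation-norm margin of \citet{bach} and \citet{chizat20}. Integrating $\bphi_q$ against an optimal $\nu$ gives
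\begin{equation}\label{eq:duality}
\max_{\theta\in\Sph}\bphi_q(\theta)\ge\gamma^*\qquad\text{for every }q\in\Delta .
\end{equation}

\begin{assumption}[Separability by a network]\label{as:sep}
$\gamma^*>0$.
\end{assumption}

\begin{definition}[KKT triples]\label{def:kkt}
For $\theta=(a,w)$, let $\partial\bphi_q(\theta)$ be the set of vectors
\[
\Big(\sum_iq_iy_i(w^\top x_i)_+,\ \ a\sum_iq_iy_is_ix_i\Big),
\]
where $s_i=\mathbf 1\{w^\top x_i>0\}$ if $w^\top x_i\ne0$, and $s_i\in\R$ is arbitrary otherwise. For $\gamma>0$, the set of \emph{critical neurons} is
\[
Z(q,\gamma):=\{\theta\in\Sph:\ 2\gamma\theta\in\partial\bphi_q(\theta)\}.
\]
We call $(\nu,q,\gamma)$ a \emph{KKT triple}, and $(q,\gamma)$ a \emph{KKT pair}, if $q\in\Delta$, $\gamma>0$, $\nu$ is a probability measure on $Z(q,\gamma)$, and $\int\bphi_i\,d\nu\ge\gamma$ for all $i$.
\end{definition}
These are the first-order conditions of the ReLU margin problem. We relax the usual requirement $s_i\in[0,1]$ because the derivatives of GELU and SiLU leave that interval.

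\begin{assumption}[Non-degenerate data]\label{as:nondeg}
There are finitely many KKT pairs.
\end{assumption}
Assumption~\ref{as:nondeg} concerns only the data, and it allows many suboptimal KKT points. Both data assumptions hold generically, as we prove in Appendix~\ref{app:generic}.

\begin{proposition}[Generic data]\label{prop:generic}
Fix any labels.
\begin{enumerate}[label=(\Alph*),leftmargin=*,nosep]
\item For all inputs $(x_i)_i$ and almost every $r\in(0,\infty)^n$, the rescaled inputs $(r_ix_i)_i$ satisfy Assumption~\ref{as:nondeg}.
\item Almost all inputs $(x_i)_i$ satisfy Assumption~\ref{as:nondeg}. If $d\ge2$, almost all also satisfy Assumption~\ref{as:sep}.
\end{enumerate}
\end{proposition}

\subsection{Structure of the KKT Points}

We describe critical neurons by their activation patterns, as in the convex reformulation of \citet{pilanci}. For $\pi\in\{+,0,-\}^n$, let $P_\pi$ be the orthogonal projection onto $\{x_i:\pi_i=0\}^\perp$. For $\lambda\in\R^n$, put
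\[
A_\pi\lambda:=P_\pi\sum_{i:\pi_i=+}\lambda_iy_ix_i,\qquad Q_\pi(\lambda):=\|A_\pi\lambda\|^2 .
\]

\begin{lemma}[Critical neurons]\label{lem:crit}
Let $\theta=(a,w)\in Z(q,\gamma)$, let $\pi$ be the sign pattern of $(w^\top x_i)_i$, and let $\lambda=q/(2\gamma)$. Then
\begin{equation}\label{eq:crit}
Q_\pi(\lambda)=1,\quad a^2=\tfrac12,\quad w=aA_\pi\lambda,\quad \bphi_i(\theta)=\tfrac14\partial_iQ_\pi(\lambda),\quad \bphi_q(\theta)=\gamma .
\end{equation}
Consequently:
\begin{enumerate}[label=(\Alph*),leftmargin=*,nosep]
\item Each $Z(q,\gamma)$ is finite. For fixed $q$, it is nonempty for only finitely many $\gamma>0$.
\item In a KKT triple, $\int\bphi_i\,d\nu=\gamma$ whenever $q_i>0$. In particular, $\gamma=\min_i\int\bphi_i\,d\nu\le\gamma^*$.
\item Under Assumption~\ref{as:nondeg}, a measure $\nu$ belongs to at most one KKT triple.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $P_\pi w=w$. The first component of $2\gamma\theta\in\partial\bphi_q(\theta)$ therefore reads $a=w^\top A_\pi\lambda$. Applying $P_\pi$ to the second component gives $w=aA_\pi\lambda$. Since $\|\theta\|=1$, we get $a\ne0$, $Q_\pi(\lambda)=1$ and $a^2=1/2$. Next,
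\[
\bphi_i(\theta)=\mathbf 1\{\pi_i=+\}\,a^2y_ix_i^\top A_\pi\lambda=\tfrac14\partial_iQ_\pi(\lambda),
\]
and Euler's identity gives $\bphi_q(\theta)=\gamma Q_\pi(\lambda)=\gamma$.

There are finitely many patterns and $4\gamma^2=Q_\pi(q)$, which gives (A). Part (B) holds because $\sum_iq_i\int\bphi_i\,d\nu=\gamma$, while each integral is at least $\gamma$. For (C), $\nu$ determines $\gamma$ by (B). For fixed $\theta$ and $\gamma$, the set of $q$ with $\theta\in Z(q,\gamma)$ is convex, as one sees by averaging the products $q_is_i$. So the multipliers $q$ of $\nu$ form a finite convex set, which has at most one point.
\end{proof}

\paragraph{KKT points can be far from optimal.}
Let all labels be $+1$, and let the inputs be nearly orthonormal with negative pairwise inner products. Put $\gamma=1/(2\sum_i\|x_i\|^{-1})$ and $q_i=2\gamma/\|x_i\|$. The measure with mass $q_i$ at $(1,x_i/\|x_i\|)/\sqrt2$ forms a KKT triple with margin $\gamma\approx1/(2n)$. It memorizes each sample with its own neuron. A single neuron along $\sum_ix_i$ has margin about $1/(2\sqrt n)$. Thus, on an open set of datasets, the KKT conditions alone can miss the optimum by a factor of about $\sqrt n$.

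\section{Main Results}\label{sec:main}

Our main theorem describes the whole run of GD from random initialization. The results of this section are proved in Appendices~\ref{app:gd} and~\ref{app:main}.

\begin{theorem}[The implicit bias of GD for wide two-layer networks]\label{thm:main}
Suppose that Assumptions~\ref{as:act}, \ref{as:sep} and~\ref{as:nondeg} hold. There is $\rho_0$, depending only on the data and $\sigma$, such that for every $\rho\ge\rho_0$ and $\delta\in(0,1)$ there is a constant $C$ with the following property. If $m\ge C$, then with probability at least $1-\delta$ over the initialization, the iterates of \eqref{eq:gd} satisfy the following for all $\alpha\ge1$ and all $0<\eta\le m/(C\alpha)$.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item The risk satisfies
\[
L(\Theta_t)\le\frac{Cm}{\alpha^2\eta\,t},\qquad t\ge e^{C\alpha}/h .
\]
\item The norm $\|\Theta_t\|$ tends to infinity, and
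\[
\lim_{t\to\infty}\gamma(\Theta_t)=\gamma^* .
\]
Moreover, for every $\eps>0$ there is $C_\eps$, independent of $m$, $\alpha$ and $\eta$, such that $\gamma(\Theta_t)\ge\gamma^*-\eps$ for all $t\ge e^{C_\eps\alpha}/h$.
\item Every limit point of $\Theta_t/\|\Theta_t\|$ is the parameter of a ReLU network with normalized margin $\gamma^*$. Along the corresponding subsequence, the normalized predictor $mf(\cdot\,;\Theta_t)/(\alpha\|\Theta_t\|^2)$ converges to that ReLU network, uniformly on the unit ball.
\end{enumerate}
In particular, for $\alpha=\sqrt m$ these conclusions hold for every stepsize $\eta>0$ and every width $m\ge\max\{C,C^2\eta^2\}$.
\end{theorem}

\textbf{Large stepsizes.}~
Let $\alpha=\sqrt m$, and let $\ell$ be the logistic loss. The block of $\nabla^2L(\Theta_0)$ for the outer weights has an eigenvalue of at least
\[
\frac1n\,\ell''\big(y_1f(x_1;\Theta_0)\big)\cdot\frac1m\sum_j\sigma(w_{j,0}^\top x_1)^2 .
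\]
As $m\to\infty$, this converges in distribution to a positive random variable. Theorem~\ref{thm:main} therefore covers runs whose initial sharpness exceeds the stability threshold $2/\eta$ by an arbitrarily large factor.

\textbf{Margin maximization.}~
The limiting margin does not depend on the stepsize, the width, the output scale or the initialization. In particular, a wide network in the neural tangent parameterization does not remain a kernel method. It eventually reaches the same margin as a mean-field network. The output scale affects only the time this takes, and our bound on that time is exponential in $\alpha$.

\textbf{Comparison to \citet{chizat20}.}~
Their global optimality theorem concerns gradient flow on infinitely many smooth $2$-homogeneous neurons. It assumes that the normalized distribution of neurons and the normalized loss derivatives converge. Theorem~\ref{thm:main} makes neither assumption, and it applies at finite width, in discrete time and to standard activations. In exchange, we require generic data and $\rho\ge\rho_0$. The latter condition lets the network separate the data while its neurons already behave like ReLUs. After rescaling the weights, it amounts to a standard Gaussian initialization, a sufficiently sharp smoothing $\sigma(\rho z)/\rho$ of the ReLU, and a larger output scale.

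\textbf{Degenerate data and biases.}~
Take any dataset with $\gamma^*>0$, for example a symmetric one, or one with a constant coordinate that encodes biases. Multiply the inputs by independent factors drawn uniformly from $[1-s,1]$, where $0<s<1$. By Proposition~\ref{prop:generic}(A), Theorem~\ref{thm:main} applies almost surely to the new data. By homogeneity, the limiting ReLU networks have margin at least $(1-s)\gamma^*$ on the original data.

\textbf{Generalization.}~
Because the margin is globally optimal, GD competes with every network that separates the population.

\begin{corollary}[Learning with the best margin]\label{cor:gen}
Suppose that Assumption~\ref{as:act} holds and $\alpha=\sqrt m$. Let the data be i.i.d.\ copies of $(x,y)$, where $x$ has a density on the unit ball. Suppose that some probability measure $\nu$ on $\Sph$ satisfies $y\int a(w^\top x)_+\,d\nu\ge\gamma>0$ almost surely. Fix $n$, $\eta>0$ and $\delta\in(0,1)$. For every sufficiently large $\rho$, and then every sufficiently large $m$, with probability at least $1-\delta$,
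\[
\limsup_{t\to\infty}\ \Pr_{(x,y)}\big(yf(x;\Theta_t)\le0\big)\le\frac{4}{\gamma\sqrt n}+\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
\end{corollary}
Bounds of this form are known for the max-margin network itself, which can need far fewer samples than the neural tangent kernel \citep{wei,chizat20}. Corollary~\ref{cor:gen} shows that unmodified GD attains them.

\section{Techniques Overview}

We outline the proof of Theorem~\ref{thm:main}. Write $N_t:=\|\Theta_t\|^2/m$ and $\gamma_t:=\gamma(\Theta_t)$.

\paragraph{Step 1: a change of clock.}
Let $q_t\in\Delta$ be the vector of normalized loss derivatives. GD moves all neurons by the same map,
\[
\theta\ \mapsto\ \theta+\kappa_t\nabla\phi_{q_t}(\theta),
\]
where $\kappa_t\le h$ because the logistic loss is Lipschitz. We measure time by $\tau_t:=\sum_{s<t}\kappa_s$. On this clock our estimates do not depend on $m$, $\alpha$ or $\eta$.

\paragraph{Step 2: the oscillations take little clock time.}
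One step can change the outputs by a large amount, but it changes each neuron by a relative amount $O(h)$. A perceptron argument, which does not use descent of the risk, shows that $\gamma_t$ exceeds a positive constant by clock time $1$.

\paragraph{Step 3: the total KKT error is bounded.}
From then on GD is stable. A corrected margin increases at the rate of a KKT residual $D_t$, so $\sum_t\kappa_tD_t\le2$. Meanwhile $\log N_t$ grows at rate about $4\gamma_t$.

\paragraph{Step 4: $q_t$ freezes on a long window.}
Fix $K$ consecutive windows of arbitrary lengths. On one of them the total residual is at most $2/K$, so the network is near a KKT triple at almost all times in it. By Lemma~\ref{lem:crit}(C), the measures that belong to different KKT pairs are a positive distance apart. The network moves at bounded speed and cannot cross these gaps. Hence $q_t$ stays near a single multiplier $\hat q$ on almost the whole window, however long the window is.

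\paragraph{Step 5: some neurons outgrow the network.}
The neuron maps are continuous and onto. So if the network is wide, a positive fraction of its neurons begins the window near a maximizer of $\bphi_{\hat q}$. By \eqref{eq:duality}, their log squared norms grow at rate nearly $4\gamma^*$ or more. If $\gamma_t$ stayed well below $\gamma^*$, these neurons would become larger than the whole network, which is impossible. The fraction can be tiny, but it depends only on when the window starts. We therefore choose each window to be long enough for its own starting time. Since $K$ is fixed, a finite width suffices.

\paragraph{Step 6: from nearly optimal to optimal.}
Step 5 takes the margin above all of the finitely many suboptimal KKT values. By Step 3, the margin converges to a KKT value, which must then be $\gamma^*$.

\section{Conclusion}
On generic data, a sufficiently wide two-layer network trained by GD converges to the global maximum margin, with any constant stepsize. Thus the implicit bias theorem for linear models has a counterpart for networks, global optimality included. Several questions remain open. We have no useful estimate of the required width, and the margin problem is computationally hard in general \citep{bach}. We do not cover small initializations, or degenerate data without perturbation. We also do not cover training with the exact ReLU, whose neuron maps are discontinuous and need not be onto.

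\appendix

\section{On the Genericity of the Data Assumptions}\label{app:generic}

Genericity arguments based on Sard's theorem are classical in optimization; see \citet{dil}. We use the following standard facts.
\begin{itemize}[leftmargin=*,nosep]
\item Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Every semialgebraic set is a finite disjoint union of connected semialgebraic $C^\infty$ submanifolds. In particular, a discrete semialgebraic set is finite \citep[Chapter 2]{bcr}.
\item If $M\subset\R^k$ is a $C^\infty$ submanifold, then for almost every $c\in\R^k$ the function $\lambda\mapsto c^\top\lambda$ has only nondegenerate, hence isolated, critical points on $M$ \citep[Section 1.7]{gp}.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $(\nu,q,\gamma)$ be a KKT triple and put $\lambda=q/(2\gamma)$. The vector $\lambda$ determines $(q,\gamma)$, because $\sum_i\lambda_i=1/(2\gamma)$. Let $I$ be the support of $\lambda$, and let $J$ be the set of patterns of the atoms of $\nu$. Regard each $Q_\pi$ as a function on $\R^I$. By \eqref{eq:crit} and Lemma~\ref{lem:crit}(B),
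\begin{equation}\label{eq:system}
\lambda\in V_{I,J}:=\{\lambda'\in\R^I:Q_\pi(\lambda')=1\ \text{for all}\ \pi\in J\},\qquad
(1)_{i\in I}\in\operatorname{span}\{\nabla Q_\pi(\lambda):\pi\in J\}.
\end{equation}
There are finitely many choices of $(I,J)$. It suffices to show that, generically, each system \eqref{eq:system} has finitely many solutions.

(A) Replacing $x_i$ by $r_ix_i$ leaves $P_\pi$ unchanged and replaces $Q_\pi(\lambda)$ by $Q_\pi(\tilde\lambda)$, where $\tilde\lambda_i=r_i\lambda_i$. In terms of the original $Q_\pi$, the system for the rescaled data is
\[
\tilde\lambda\in V_{I,J},\qquad c:=(1/r_i)_{i\in I}\in\operatorname{span}\{\nabla Q_\pi(\tilde\lambda):\pi\in J\}.
\]
Split $V_{I,J}$, which does not depend on $r$, into finitely many semialgebraic manifolds. Each $Q_\pi$ with $\pi\in J$ is constant on them, so its gradient is normal to them. A solution $\tilde\lambda$ is therefore a critical point of $c^\top(\cdot)$ on the manifold that contains it. For almost every $c$, the critical points on each manifold form a discrete semialgebraic set, which is finite. The map $r\mapsto(1/r_i)_i$ is a diffeomorphism of $(0,\infty)^n$, so this holds for almost every $r$.

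(B) Let $\mathcal B\subset(\R^d)^n$ be the set of inputs for which some system \eqref{eq:system} has infinitely many solutions, or equivalently a non-isolated solution. This set is semialgebraic, hence measurable. By the proof of (A), for all inputs, the set of $r$ with $(r_ix_i)_i\in\mathcal B$ is null. By Fubini's theorem, there is an $r$ for which $\{(x_i)_i:(r_ix_i)_i\in\mathcal B\}$ is null. Hence $\mathcal B$ is null.

If $d\ge2$, almost all inputs are nonzero and pairwise linearly independent. For such inputs, suppose that $\sum_ic_i(w^\top x_i)_+=0$ for all $w$. Choose a point of $x_k^\perp$ that lies on no other hyperplane $x_i^\perp$. Differentiability at that point forces $c_k=0$. So the vectors $((w^\top x_i)_+)_i$ span $\R^n$. Some ReLU network then interpolates the labels, and $\gamma^*>0$.
\end{proof}

\section{The Behaviors of GD on Wide Networks}\label{app:gd}

Assumptions~\ref{as:act}--\ref{as:nondeg} hold throughout. In this appendix, $C$ and the constants in $O(\cdot)$ depend only on the data and $\sigma$, and may change from line to line. They do not depend on $\rho$, $m$, $\alpha$ or $\eta$.

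\subsection{Notation and Basic Estimates}

Write $[\theta]:=1+\|\theta\|$. We have $\nabla\phi_i(\theta)=y_i\big(\sigma(w^\top x_i),\,a\sigma'(w^\top x_i)x_i\big)$. By Assumption~\ref{as:act}, both $\sigma'(z)$ and $z\sigma'(z)-\sigma(z)$ are bounded. So there is $B\ge1$ such that $|\sigma(z)-z_+|\le B$ and, for all $q\in\Delta$,
\begin{gather}
\|\nabla\phi_q(\theta)\|\le B[\theta],\qquad
\|\nabla\phi_q(\theta)-\nabla\phi_q(\theta')\|\le B\max\{[\theta],[\theta']\}\,\|\theta-\theta'\|,\label{eq:smooth}\\
|\phi_q(\theta)-\bphi_q(\theta)|\le B\|\theta\|,\qquad
|\theta^\top\nabla\phi_q(\theta)-2\phi_q(\theta)|\le B\|\theta\|.\label{eq:hom}
\end{gather}
Since $\sigma'$ is bounded and tends to $1$ at $+\infty$ and to $0$ at $-\infty$, the formula for the gradient also gives the following fact:
\begin{equation}\label{eq:limit}
\begin{gathered}
\text{if }\|\theta_k\|\to\infty,\ \ \theta_k/\|\theta_k\|\to\vartheta\ \text{ and }\ q_k\to q,\\
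\text{then every limit point of }\nabla\phi_{q_k}(\theta_k)/\|\theta_k\|\text{ lies in }\partial\bphi_q(\vartheta).
\end{gathered}
\end{equation}

Let $\avg_j$ denote the average over $j=1,\dots,m$. We use the inner product $\langle U,U'\rangle_m:=\avg_ju_j^\top u_j'$ on networks, with norm $\|\cdot\|_m$. Define
\[
N(\Theta):=\|\Theta\|_m^2,\quad F_i(\Theta):=\avg_j\phi_i(\theta_j),\quad F_q:=\sum_iq_iF_i,\quad G_q(\Theta):=\big(\nabla\phi_q(\theta_j)\big)_j .
\]
Then $G_q$ is the gradient of $F_q$ for this inner product, and $\gamma(\Theta)=\min_iF_i(\Theta)/N(\Theta)$. We write $G_i$ for the gradient of $F_i$. By \eqref{eq:hom},
\begin{equation}\label{eq:margin}
\Big|\gamma(\Theta)-\min_i\int\bphi_i\,d\nu_\Theta\Big|\le\frac{B}{\sqrt{N(\Theta)}} .
\end{equation}
Note also that $\gamma^*\le1/2$. The \emph{KKT residual} is
\[
D(\Theta,q):=\|G_q(\Theta)-2\gamma(\Theta)\Theta\|_m^2\,/\,N(\Theta).
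\]

Put $g_{i,t}:=1/(1+e^{\alpha F_i(\Theta_t)})$. Then \eqref{eq:gd} reads
\begin{equation}\label{eq:update}
\Theta_{t+1}=\Theta_t+\kappa_tG_{q_t}(\Theta_t),\qquad
q_{i,t}:=\frac{g_{i,t}}{\sum_kg_{k,t}},\qquad \kappa_t:=\frac hn\sum_ig_{i,t}\in(0,h].
\end{equation}
We always take $h\le1/(2B)$. Let $\tau_t:=\sum_{s<t}\kappa_s$, and abbreviate $N_t=N(\Theta_t)$, $\gamma_t=\gamma(\Theta_t)$, $\nu_t=\nu_{\Theta_t}$ and $D_t=D(\Theta_t,q_t)$.

\begin{lemma}[The clock]\label{lem:clock}
We have $\tau_t\to\infty$. For all $j$ and $t$,
\begin{gather}
[\theta_{j,t}]\le e^{B\tau_t}[\theta_{j,0}],\qquad \|\theta_{j,t}-\theta_{j,0}\|\le(e^{B\tau_t}-1)[\theta_{j,0}],\label{eq:growth}\\
\min_iF_i(\Theta_t)\le F_{q_t}(\Theta_t)\le\big(\min_iF_i(\Theta_t)\big)_++n.\label{eq:softmin}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:smooth}, step $t$ moves a neuron $\theta$ by at most $B\kappa_t[\theta]$, which gives \eqref{eq:growth}. If $\tau_t$ were bounded, then $\Theta_t$ would be bounded and $\kappa_t$ would be bounded below, a contradiction.

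For \eqref{eq:softmin}, let $z_i=\alpha F_i(\Theta_t)$ and $z=(\min_iz_i)_+$. Then $g_{i,t}\le e^{-z_i}$ and $\sum_kg_{k,t}\ge e^{-z}/2$. Hence
\[
\sum_iq_{i,t}(z_i-z)\le\sum_{i:z_i>z}2(z_i-z)e^{-(z_i-z)}\le n .
\]
Dividing by $\alpha\ge1$ gives the upper bound. The lower bound is immediate.
\end{proof}

\subsection{Separation of the Data despite Oscillations}

\begin{lemma}[A positive margin]\label{lem:eos}
There are $\ug\in(0,1)$, $\rho_1\ge2$ and $h_1>0$, depending only on the data and $\sigma$, with the following property. For each $\rho\ge\rho_1$ there is an event $\mathcal E_1$ for the initialization whose probability tends to $1$ as $m\to\infty$. On $\mathcal E_1$ we have $\avg_j[\theta_{j,0}]^3\le C\rho^3$, and for all $\alpha\ge1$ and $h\le h_1$ there is a time $t_\circ$ with
\[
\tau_{t_\circ}\le1,\qquad N_{t_\circ}\ge\rho^2/4,\qquad \gamma_{t_\circ}\ge2\ug .
\]
\end{lemma}
\begin{proof}
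\emph{Step 1: constants.} Let $\zeta=(a,w)$ be a standard Gaussian vector. Almost surely, each $\bphi_i$ is differentiable at $\zeta$. For $q\in\Delta$,
\[
\E\|\nabla\bphi_q(\zeta)\|^2\ge\E\Big(\sum_iq_iy_i(w^\top x_i)_+\Big)^2>0,
\]
since otherwise $\bphi_q\equiv0$, contradicting \eqref{eq:duality}. By compactness there are $\omega,\Omega>0$ with $2\omega^2\le\E\|\nabla\bphi_q(\zeta)\|^2\le\Omega^2/2$ for all $q\in\Delta$. Choose $\xi\in(0,\omega)$ such that
\[
(\omega-\xi)^2-4\xi(\Omega+\xi)\ge\omega^2/2 .
\]
For $r\in(0,1]$, define
\[
\chi_r(\zeta):=\sup\Big\{\big\|\nabla\phi_i(\varrho\zeta')/\varrho-\nabla\bphi_i(\zeta)\big\|:\ i\le n,\ \varrho\ge1/r,\ \|\zeta'-\zeta\|\le r[\zeta]\Big\}.
\]
We have $\chi_r(\zeta)\le C[\zeta]$. By Assumption~\ref{as:act}, $\chi_r(\zeta)\to0$ almost surely as $r\to0$. By dominated convergence we can fix $r\le1/4$ with $\E\chi_r^2\le\xi^2/2$. Finally, fix $\tau_*\in(0,1/2]$ with $e^{2B\tau_*}-1\le r$. We take $\rho_1\ge1/r$ and $h_1\le\tau_*$.

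\emph{Step 2: the event.} Let $\zeta_j=\theta_{j,0}/\rho$ and $v_q=(\nabla\bphi_q(\zeta_j))_j$. Let $\mathcal E_1$ be the event that $\omega\le\|v_q\|_m\le\Omega$ for all $q\in\Delta$, and
\[
\avg_j\chi_r(\zeta_j)^2\le\xi^2,\quad \avg_j\|\zeta_j\|^2\ge1,\quad \avg_j[\zeta_j]^3\le2\E[\zeta]^3,\quad \max_i|F_i(\Theta_0)|\le1 .
\]
The quantity $\|v_q\|_m^2$ is a quadratic form in $q$ whose coefficients are empirical means. Also $\E\|\zeta\|^2\ge2$ and $\E\phi_i(\rho\zeta)=0$. So $\Pr(\mathcal E_1)\to1$ by the law of large numbers.

\emph{Step 3: a perceptron argument.} Consider the convex set of networks with $\|\theta_j-\theta_{j,0}\|\le r\rho[\zeta_j]$ for all $j$. On this set,
\begin{equation}\label{eq:lazy}
\|G_q(\Theta)/\rho-v_q\|_m\le\xi,\qquad \rho^2/4\le N(\Theta)\le C\rho^2 .
\end{equation}
Let $t$ be the first time with $\tau_t\ge\tau_*$. Then $\tau_t\le2\tau_*$, so by \eqref{eq:growth} the set contains $\Theta_0,\dots,\Theta_t$. For $s\le t$, put $U_s=(\Theta_s-\Theta_0)/\rho$. By \eqref{eq:update} and \eqref{eq:lazy}, $U_s$ is within $\xi\tau_s$ of $\tau_sv_{\bar q}$ for some $\bar q\in\Delta$. Therefore
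\[
(\omega-\xi)\tau_s\le\|U_s\|_m\le(\Omega+\xi)\tau_s .
\]
Integrating the gradient of $F_q$ along the segment from $\Theta_0$ to $\Theta_s$ and using \eqref{eq:lazy} gives
\[
\langle G_q(\Theta_s)/\rho,\,U_s\rangle_m\le\frac{F_q(\Theta_s)+1}{\rho^2}+2\xi\|U_s\|_m .
\]
Let $M=\max_{s<t}F_{q_s}(\Theta_s)$. Expanding $\|U_{s+1}\|_m^2-\|U_s\|_m^2$ and summing over $s<t$, we obtain
\[
(\omega-\xi)^2\tau_t^2\le\|U_t\|_m^2\le\frac{2(M+1)}{\rho^2}\,\tau_t+4\xi(\Omega+\xi)\tau_t^2+h(\Omega+\xi)^2\tau_t .
\]
If $h_1$ is small enough, it follows that
\[
\frac{M+1}{\rho^2}\ge\frac{\omega^2\tau_*}{4}-\frac{h(\Omega+\xi)^2}{2}\ge\frac{\omega^2\tau_*}{8}.
\]
Let $t_\circ$ attain $M$. If $\rho_1$ is large enough, \eqref{eq:softmin} gives $\min_iF_i(\Theta_{t_\circ})\ge\omega^2\tau_*\rho^2/16$. The bounds on $N$ in \eqref{eq:lazy} complete the proof.
\end{proof}

\subsection{Growth of the Margin in the Stable Phase}

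\begin{lemma}[A corrected margin increases]\label{lem:stable}
There is $\rho_0\ge\rho_1$, depending only on the data and $\sigma$, such that the following holds on $\mathcal E_1$ for $\rho\ge\rho_0$, $\alpha\ge1$ and $h\le h_1$. There is a sequence $(V_t)$ such that, for all $t\ge t_\circ$:
\begin{enumerate}[label=(\Alph*),leftmargin=*,nosep]
\item $\gamma_t\ge\ug$ and $N_t\ge(\rho^2/4)\exp\big(\ug(\tau_t-\tau_{t_\circ})\big)$.
\item $N_{t+1}/N_t=1+\kappa_t\big(4\gamma_t+O(N_t^{-1/2})\big)$.
\item $V_t\le\gamma_t\le V_t+CN_t^{-1/2}$ and $V_{t+1}\ge V_t+\kappa_tD_t/2$. Moreover, $\sum_{s\ge t_\circ}\kappa_sD_s\le2$.
\item $L(\Theta_t)\le C/\big(\alpha h(t-t_\circ)\big)$ if $t>t_\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi_t:=-\alpha^{-1}\log\sum_ie^{-\alpha F_i(\Theta_t)}$, so that $\gamma_tN_t-\log n\le\psi_t\le\gamma_tN_t$. Put
\[
V_t:=\psi_t/N_t-C_1N_t^{-1/2},
\]
where $C_1$ is chosen in Step 4. The first two inequalities in (C) follow. Part (A) holds at $t_\circ$, and we proceed by induction. Assume (A) at time $t$, and drop the index $t$. For large $\rho_0$, \eqref{eq:margin} gives $\gamma\le1$.

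\emph{Step 1: the step is tiny.} By \eqref{eq:growth} and (A),
\[
\avg_j[\theta_j]^3\le C\rho^3e^{3B\tau}\le CN^k,\qquad k:=3/2+3B/\ug .
\]
Put $E:=e^{-\alpha\ug N}$. Since $\alpha\ge1$ and $N\ge1$,
\begin{equation}\label{eq:tiny}
\kappa\le E,\qquad \alpha EN^{k+2}\le(\alpha N)^{k+2}e^{-\ug\alpha N}\le C .
\end{equation}
Also, $\|G_i\|_m^2\le CN$ for every $i$.

\emph{Step 2: the norm.} By \eqref{eq:hom} and \eqref{eq:softmin}, $\langle\Theta,G_q\rangle_m=2\gamma N+O(\sqrt N)$. Expanding squares and using \eqref{eq:tiny}, we get
\begin{equation}\label{eq:norm}
N_{t+1}-N=\kappa\big(4\gamma N+O(\sqrt N)\big),\qquad DN=\|G_q\|_m^2-4\gamma^2N+O(\sqrt N).
\end{equation}
This proves (B). For large $\rho_0$, it also gives $Ne^{\ug\kappa}\le N_{t+1}\le2N$.

\emph{Step 3: the smoothed minimum.} Let $d_i=F_i(\Theta_{t+1})-F_i(\Theta_t)$. By \eqref{eq:smooth} and \eqref{eq:tiny},
\[
d_i=\kappa\langle G_i,G_q\rangle_m+O(\kappa^2N^k)=\kappa\langle G_i,G_q\rangle_m+O(\kappa),\qquad |d_i|\le C\kappa N .
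\]
Let $p\in\Delta$ be proportional to $(e^{-\alpha F_i})_i$. Since $(1-E)e^{-\alpha F_i}\le g_i\le e^{-\alpha F_i}$, we have $q_i\ge(1-E)p_i$, and so $\|p-q\|_1\le2E$. As a function of $(F_i)_i$, $\psi$ has gradient $p$. Its second derivative in the direction $(d_i)_i$ is $-\alpha$ times a variance of the $d_i$. Using \eqref{eq:tiny} again,
\begin{equation}\label{eq:psi}
\psi_{t+1}-\psi\ge\sum_ip_id_i-\frac\alpha2\max_id_i^2\ge\kappa\|G_q\|_m^2-C\kappa .
\end{equation}

\emph{Step 4: the corrected margin.} We have $\psi/N=\gamma+O(1/N)$. By \eqref{eq:norm} and \eqref{eq:psi},
\[
\frac{\psi_{t+1}}{N_{t+1}}-\frac{\psi}{N}
=\frac{\psi_{t+1}-\psi-(\psi/N)(N_{t+1}-N)}{N_{t+1}}
\ge\frac{\kappa(DN-C\sqrt N)}{N_{t+1}}\ge\frac{\kappa D}{2}-\frac{C\kappa}{\sqrt N}.
\]
Also, $N^{-1/2}-N_{t+1}^{-1/2}\ge\ug\kappa/(4\sqrt N)$. Taking $C_1=4C/\ug$, with $C$ from the last display, gives $V_{t+1}\ge V_t+\kappa D/2$. Hence, for large $\rho_0$,
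\[
\gamma_{t+1}\ge V_{t+1}\ge V_{t_\circ}\ge2\ug-C/\rho\ge\ug .
\]
Together with Step 2, this proves (A) at time $t+1$ and closes the induction. Since $0\le V_t\le1$, we get $\sum_s\kappa_sD_s\le2$.

\emph{Step 5: the risk.} For large $\rho_0$, \eqref{eq:norm} and \eqref{eq:psi} give $\psi_{t+1}-\psi_t\ge\ug^2\kappa_t$. All the $F_i$ are positive, so $\kappa_t\ge he^{-\alpha\psi_t}/(2n)$. Therefore
\[
e^{\alpha\psi_{t+1}}-e^{\alpha\psi_t}\ge\alpha e^{\alpha\psi_t}(\psi_{t+1}-\psi_t)\ge\frac{\alpha h\ug^2}{2n}.
\]
Summing and using $L(\Theta_t)\le e^{-\alpha\psi_t}/n$ proves (D).
\end{proof}

\subsection{Freezing of the Loss Derivatives}

For probability measures on $\Sph$, let $W(\nu,\nu')$ be the supremum of $\int\chi\,d(\nu-\nu')$ over $1$-Lipschitz functions $\chi$ with $|\chi|\le1$. This metric induces weak convergence, and it makes the space of probability measures on $\Sph$ compact.

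\begin{lemma}[Approximate KKT points, uniformly in the width]\label{lem:approx}
For every $\eps>0$ there is $\beta>0$ with the following property. Let $\Theta$ be a network of any width and let $q\in\Delta$. If $N(\Theta)\ge1/\beta$, $\gamma(\Theta)\ge\ug$ and $D(\Theta,q)\le\beta$, then some KKT triple $(\hat\nu,\hat q,\hat\gamma)$ satisfies
\[
W(\nu_\Theta,\hat\nu)+\|q-\hat q\|_1+|\gamma(\Theta)-\hat\gamma|\le\eps .
\]
\end{lemma}
\begin{proof}
Otherwise there is a counterexample $(\Theta^k,q^k)$ for each $\beta=1/k$. Along a subsequence, $(\nu_{\Theta^k},q^k,\gamma(\Theta^k))$ converges to some $(\nu,q,\gamma)$ with $\gamma\ge\ug$. It suffices to show that this limit is a KKT triple. By \eqref{eq:margin}, $\min_i\int\bphi_i\,d\nu=\gamma$.

Discard the neurons $\theta$ of $\Theta^k$ that satisfy
\[
\|\theta\|^2\le\sqrt k\qquad\text{or}\qquad\|\nabla\phi_{q^k}(\theta)-2\gamma(\Theta^k)\theta\|^2>\|\theta\|^2/\sqrt k .
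\]
Each of these two groups contributes mass at most $1/\sqrt k$ to $\nu_{\Theta^k}$. Let $\vartheta$ be in the support of $\nu$. Every open neighborhood of $\vartheta$ has $\nu_{\Theta^k}$-mass bounded below for large $k$. So we can select remaining neurons $\theta^k$ with $\theta^k/\|\theta^k\|\to\vartheta$. They satisfy $\|\theta^k\|\to\infty$ and $\nabla\phi_{q^k}(\theta^k)/\|\theta^k\|\to2\gamma\vartheta$. By \eqref{eq:limit}, $\vartheta\in Z(q,\gamma)$.
\end{proof}

\begin{lemma}[Freezing]\label{lem:freeze}
For every $\eps\in(0,1)$ there is $\beta\in(0,\eps]$, depending only on $\eps$, the data and $\sigma$, with the following property. In the setting of Lemma~\ref{lem:stable}, let $h\le\beta$, and let $\mathcal J$ be a finite interval of times $t\ge t_\circ$ such that
\[
\min_{t\in\mathcal J}N_t\ge1/\beta,\qquad\sum_{t\in\mathcal J}\kappa_t\ge1,\qquad\sum_{t\in\mathcal J}\kappa_tD_t\le\beta^2 .
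\]
Then there is a single KKT pair $(\hat q,\hat\gamma)$ such that
\[
\sum_{t\in\mathcal J}\kappa_t\,\mathbf 1\{\|q_t-\hat q\|_1>\eps\}\le\eps .
\]
\end{lemma}
\begin{proof}
For each KKT pair, the measures that complete it to a KKT triple form a compact set, by Lemma~\ref{lem:crit}(A). There are finitely many such sets, and they are disjoint by Lemma~\ref{lem:crit}(C). So there is $d_0>0$ such that any two of them are at $W$-distance at least $d_0$.

Next, we claim that $W(\nu_{t+1},\nu_t)\le C\kappa_t$ for $t\ge t_\circ$. Given a test function $\chi$, put $\tilde\chi(\theta)=\|\theta\|^2\chi(\theta/\|\theta\|)$ and $\tilde\chi(0)=0$. Then
\[
\int\chi\,d\nu_t=\frac{\avg_j\tilde\chi(\theta_{j,t})}{N_t},\qquad
|\tilde\chi(\theta)-\tilde\chi(\theta')|\le C(\|\theta\|+\|\theta'\|)\,\|\theta-\theta'\| .
\]
In one step, the numerator and the denominator each change by $O(\kappa_tN_t)$, and $N_{t+1}\ge N_t$. The claim follows.

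Choose $\beta\le\eps$ so small that Lemma~\ref{lem:approx} holds with accuracy $\min\{\eps,d_0/4\}$, and $2C\beta\le d_0/4$. Call $t\in\mathcal J$ \emph{good} if $D_t\le\beta$. The other times have total clock length at most $\beta<1$, so good times exist. Lemma~\ref{lem:approx} assigns a KKT triple to each good time.

If $t<t'$ are consecutive good times, then $\tau_{t'}-\tau_t\le h+\beta\le2\beta$, and so $W(\nu_t,\nu_{t'})\le d_0/4$. The two assigned measures are then within $3d_0/4$ of each other, so they belong to the same KKT pair. Thus all good times share one pair $(\hat q,\hat\gamma)$, and $\|q_t-\hat q\|_1\le\eps$ at each of them.
\end{proof}

\subsection{Escape from Suboptimal Margins}

By Assumption~\ref{as:nondeg}, we can fix $g\in(0,\gamma^*/2]$ such that
\begin{equation}\label{eq:gap}
\text{no KKT pair $(q,\gamma)$ has }\ \gamma^*-2g<\gamma<\gamma^* .
\end{equation}
The next two lemmas concern a single neuron. The first shows that a well-placed neuron grows quickly while $q_t$ is frozen. The second shows that every position can be reached.

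\begin{lemma}[Fast neurons]\label{lem:fast}
For every $\hat q\in\Delta$ there are $\hat\theta\in\R^{1+d}$ and $\eps\in(0,1)$ with the following property. Let $\theta_{s+1}=\theta_s+\kappa_s\nabla\phi_{q_s}(\theta_s)$ for $0\le s<S$, where $\kappa_s>0$ and $q_s\in\Delta$ are arbitrary. Suppose that
\[
\|\theta_0-\hat\theta\|\le1,\qquad\max_{s<S}\kappa_s[\theta_s]\le\eps,\qquad\sum_{s<S}\kappa_s\mathbf 1\{\|q_s-\hat q\|_1>\eps\}\le\eps .
\]
Then $\|\theta_S\|^2\ge\exp\big((4\gamma^*-2g)\sum_{s<S}\kappa_s\big)$.
\end{lemma}
\begin{proof}
Let $u(\theta):=\phi_{\hat q}(\theta)/\|\theta\|^2$. Its gradient is $\nabla u(\theta)=(\nabla\phi_{\hat q}(\theta)-2u(\theta)\theta)/\|\theta\|^2$.

\emph{Step 1: a band without critical points.} By Lemma~\ref{lem:crit}(A), we can choose $\gamma^*-g/4<b<b'<\gamma^*$ such that $Z(\hat q,\gamma)$ is empty for all $\gamma\in[b,b']$. There are then $R\ge1$ and $c>0$ such that
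\begin{equation}\label{eq:band}
\|\theta\|^2\|\nabla u(\theta)\|^2\ge c\qquad\text{whenever }\|\theta\|\ge R\text{ and }u(\theta)\in[b,b'].
\end{equation}
Indeed, if this failed, there would be a sequence with $\|\theta_k\|\to\infty$, $\theta_k/\|\theta_k\|\to\vartheta$, $u(\theta_k)\to\gamma\in[b,b']$ and $\nabla\phi_{\hat q}(\theta_k)/\|\theta_k\|\to2\gamma\vartheta$. Then \eqref{eq:limit} would give $\vartheta\in Z(\hat q,\gamma)$.

\emph{Step 2: one step.} On $\{\|\theta\|\ge1/2\}$, \eqref{eq:smooth} and \eqref{eq:hom} show that $|u|\le C$. They also show that $\|\nabla u\|$, $|\theta^\top\nabla u|$ and the local Lipschitz constant of $\nabla u$ are all $O(1/\|\theta\|)$. Let $\theta_+=\theta+\kappa\nabla\phi_q(\theta)$, where $\|\theta\|\ge R$ and $\kappa[\theta]\le\eps$, with $\eps$ small. Decompose
\[
\nabla\phi_q=\|\theta\|^2\nabla u+2u\theta+(\nabla\phi_q-\nabla\phi_{\hat q}).
\]
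The last term has norm at most $B[\theta]\,\|q-\hat q\|_1$. Put $\mathrm{err}:=C(1/R+\|q-\hat q\|_1+\eps)$. Taylor's theorem gives
\begin{align*}
u(\theta_+)-u(\theta)&\ge\kappa\big(\|\theta\|^2\|\nabla u(\theta)\|^2-\mathrm{err}\big),\\
\log\|\theta_+\|^2-\log\|\theta\|^2&\ge\kappa\big(4u(\theta)-\mathrm{err}\big).
\end{align*}
Call the step \emph{regular} if $\|q-\hat q\|_1\le\eps$. Increase $R$ and decrease $\eps$ so that $\mathrm{err}\le\min\{c,g\}$ on regular steps. Then:
\begin{itemize}[leftmargin=*,nosep]
\item a regular step with $u(\theta)\in[b,b']$ does not decrease $u$, by \eqref{eq:band};
\item a regular step with $u(\theta)\ge b$ increases $\log\|\theta\|^2$ by at least $(4\gamma^*-2g)\kappa$;
\item any step decreases each of $u$ and $\log\|\theta\|^2$ by at most $C\kappa$.
\end{itemize}

\emph{Step 3: induction.} Let $\hat\theta$ be a large positive multiple of a maximizer of $\bphi_{\hat q}$ on $\Sph$. By \eqref{eq:duality} and \eqref{eq:hom}, we can take it so large that $\|\theta\|\ge2R$ and $u(\theta)\ge b'$ on the unit ball around $\hat\theta$. We claim that, for small $\eps$ and all $s\le S$,
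\[
u(\theta_s)\ge b,\qquad\|\theta_s\|^2\ge R^2\exp\Big((4\gamma^*-2g)\sum_{s'<s}\kappa_{s'}\Big).
\]
Assume the claim before time $s$. Let $s_0\le s$ be the last time with $u(\theta_{s_0})\ge b'$. If $s_0<s$, the step at time $s_0$ lowers $u$ by at most $C\eps$. The later steps start in the band $[b,b']$, so only the irregular ones lower $u$, by at most $C\eps$ in total. Thus $u(\theta_s)\ge b'-2C\eps\ge b$.

For the norm, we start from $\|\theta_0\|^2\ge4R^2$. Relative to the claimed growth, the irregular steps cost a factor of at most $e^{C\eps}\le4$. This proves the claim, and the lemma follows since $R\ge1$.
\end{proof}

\begin{lemma}[Every position is reachable]\label{lem:reach}
For all $T\ge0$ and $\Lambda\ge1$ there is $r(T,\Lambda)>0$ with the following property. For any run of \eqref{eq:update}, any $t$ with $\tau_t\le T$ and any $\hat\theta$ with $[\hat\theta]\le\Lambda$, there is $\theta^\circ$ with $[\theta^\circ]\le e^{2BT}\Lambda$ such that
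\[
\|\theta_{j,0}-\theta^\circ\|\le r(T,\Lambda)\quad\Longrightarrow\quad\|\theta_{j,t}-\hat\theta\|\le1 .
\]
\end{lemma}
\begin{proof}
Fix the sequence $(\kappa_s,q_s)$ of the run, and let $\Psi_s(\theta)=\theta+\kappa_s\nabla\phi_{q_s}(\theta)$. Given $z\in\R^{1+d}$, consider the continuous map $\theta\mapsto z-\kappa_s\nabla\phi_{q_s}(\theta)$. By \eqref{eq:smooth}, it sends the ball $\{\theta:[\theta]\le[z]/(1-B\kappa_s)\}$ into itself. Brouwer's theorem gives a point $\theta$ with $\Psi_s(\theta)=z$. Since $B\kappa_s\le1/2$, it satisfies $[\theta]\le e^{2B\kappa_s}[z]$.

Working backward from $\hat\theta$, we obtain $\theta^\circ$ with $\Psi_{t-1}\circ\dots\circ\Psi_0(\theta^\circ)=\hat\theta$ and $[\theta^\circ]\le e^{2BT}\Lambda$. Trajectories that start within distance $1$ of $\theta^\circ$ satisfy $[\theta]\le\Lambda':=2e^{3BT}\Lambda$ up to time $t$. By \eqref{eq:smooth}, step $s$ multiplies the distance between two of them by at most $1+B\Lambda'\kappa_s$. So $r(T,\Lambda)=e^{-B\Lambda'T}$ works.
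\end{proof}

We now combine these lemmas. The use of boundedly many windows of rapidly growing length is an instance of the finite convergence principle \citep{tao}.

\begin{lemma}[Escape in bounded clock time]\label{lem:escape}
For each $\rho\ge\rho_0$ there are $T^*<\infty$ and $h_2\in(0,h_1]$, independent of $m$, and an event $\mathcal E_2\subset\mathcal E_1$ whose probability tends to $1$ as $m\to\infty$, with the following property. On $\mathcal E_2$, for all $\alpha\ge1$ and $h\le h_2$,
\[
V_t>\gamma^*-g\qquad\text{whenever }\tau_t\ge T^* .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: constants.} Apply Lemma~\ref{lem:fast} to the multiplier $\hat q$ of each of the finitely many KKT pairs. This gives points $\hat\theta(\hat q)$, a common $\eps$, and a common bound $\Lambda\ge[\hat\theta(\hat q)]$. Take $\beta$ from Lemma~\ref{lem:freeze} for this $\eps$, and put $K=\lceil2/\beta^2\rceil$. By Lemma~\ref{lem:stable}(A)--(C), there is a deterministic $T_0>1$ such that $\tau_t\ge T_0$ implies
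\begin{equation}\label{eq:late}
t>t_\circ,\qquad N_t\ge1/\beta,\qquad N_{t+1}\le N_t\exp\big(\kappa_t(4V_t+g)\big).
\end{equation}

\emph{Step 2: windows.} Suppose that $T_k$ has been defined for some $k<K$. Let $r_k=r(T_k+1,\Lambda)$. Fix a finite $(r_k/2)$-net of the ball $\mathcal X_k=\{\theta:[\theta]\le e^{2B(T_k+1)}\Lambda\}$. Let $\mu_k>0$ be half of the smallest $\mathcal N(0,\rho^2I)$-measure of a ball of radius $r_k/2$ around a net point. By \eqref{eq:growth}, there is a deterministic $\bar N_k\ge1$ such that, on $\mathcal E_1$, $N_t\le\bar N_k$ whenever $\tau_t\le T_k+1$. Define
\[
T_{k+1}:=T_k+2+g^{-1}\log(\bar N_k/\mu_k).
\]
Finally, put $T^*=T_K+1$ and $h_2=\min\{h_1,\ \beta,\ \eps e^{-BT^*}/(\Lambda+1)\}$.

Let $\mathcal E_2$ be the event that $\mathcal E_1$ holds and that, for each $k<K$, each of these balls contains at least $\mu_km$ initial neurons. Its probability tends to $1$ by the law of large numbers. On $\mathcal E_2$, \emph{every} ball of radius $r_k$ with center in $\mathcal X_k$ contains at least $\mu_km$ initial neurons. The center is therefore allowed to depend on the run.

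\emph{Step 3: a frozen window.} Let $s_k$ be the first time with $\tau_{s_k}\ge T_k$. Then $\tau_{s_k}\le T_k+1$. By Lemma~\ref{lem:stable}(C), one of the $K$ windows $\mathcal J=\{s_k,\dots,s_{k+1}-1\}$ satisfies $\sum_{t\in\mathcal J}\kappa_tD_t\le2/K\le\beta^2$. Its clock length is
\begin{equation}\label{eq:length}
l:=\tau_{s_{k+1}}-\tau_{s_k}\ge1+g^{-1}\log(\bar N_k/\mu_k).
\end{equation}
Lemma~\ref{lem:freeze} provides a multiplier $\hat q$ for this window.

\emph{Step 4: a lower bound on the norm.} By Lemma~\ref{lem:reach} and the definition of $\mathcal E_2$, at least $\mu_km$ neurons are within distance $1$ of $\hat\theta(\hat q)$ at time $s_k$. During the window, they satisfy $\kappa_t[\theta_{j,t}]\le he^{BT^*}(\Lambda+1)\le\eps$. Lemma~\ref{lem:fast} applies to each of them, so
\[
N_{s_{k+1}}\ge\mu_k\,e^{(4\gamma^*-2g)l}.
\]

\emph{Step 5: an upper bound on the norm.} Suppose that $V_{s_K}\le\gamma^*-g$. Since $V_t$ is nondecreasing, \eqref{eq:late} gives
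\[
N_{s_{k+1}}\le\bar N_k\,e^{(4\gamma^*-3g)l}.
\]
The two bounds imply $e^{gl}\le\bar N_k/\mu_k$, which contradicts \eqref{eq:length}. Hence $V_t\ge V_{s_K}>\gamma^*-g$ whenever $\tau_t\ge T^*$.
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $\rho_0$ from Lemma~\ref{lem:stable} and fix $\rho\ge\rho_0$. Choose the constant of the theorem so large that $m\ge C$ implies $\Pr(\mathcal E_2)\ge1-\delta$, and $1/C\le\min\{h_2,1/(2B)\}$. The condition $\eta\le m/(C\alpha)$ says that $h\le1/C$. We work on $\mathcal E_2$, which does not depend on $\alpha$ or $\eta$.

We first convert clock time into iterations. Fix $T$. While $\tau_t\le T$, \eqref{eq:growth} bounds every $|F_i(\Theta_t)|$ by a number $M_T$ that does not depend on $m$, $\alpha$ or $\eta$. At those times $\kappa_t\ge he^{-\alpha M_T}/2$. Hence there is $C_T'$, also independent of $m$, $\alpha$ and $\eta$, such that
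\begin{equation}\label{eq:time}
\tau_t>T\qquad\text{for all }t\ge e^{C_T'\alpha}/h .
\end{equation}

(A) By \eqref{eq:time} with $T=1$, we have $t_\circ\le e^{C_1'\alpha}/h$. Apply Lemma~\ref{lem:stable}(D) for $t\ge2e^{C_1'\alpha}/h$, note that $\alpha h=\alpha^2\eta/m$, and enlarge $C$.

(B) Lemmas~\ref{lem:clock} and~\ref{lem:stable}(A) give $N_t\to\infty$. By \eqref{eq:margin}, $\limsup_t\gamma_t\le\gamma^*$.

Fix $\eps\in(0,g)$, and take $\beta$ from Lemma~\ref{lem:approx} for the accuracy $\eps/2$. By Lemma~\ref{lem:stable}, there is a deterministic $T'\ge T^*$ such that $\tau_t\ge T'$ implies $N_t\ge1/\beta$ and $\gamma_t-V_t\le\eps/2$. Put $T''=T'+2/\beta+2$. The times with $\tau_t\in[T',T'']$ have total clock length greater than $2/\beta$. By Lemma~\ref{lem:stable}(C), one of them, say $s$, has $D_s\le\beta$. So some KKT pair $(\hat q,\hat\gamma)$ satisfies $|\gamma_s-\hat\gamma|\le\eps/2$. By Lemma~\ref{lem:escape},
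\[
\hat\gamma\ge V_s-\eps/2>\gamma^*-2g .
\]
Now \eqref{eq:gap} and Lemma~\ref{lem:crit}(B) force $\hat\gamma=\gamma^*$. Hence $\gamma_t\ge V_t\ge V_s\ge\gamma^*-\eps$ for all $t\ge s$. Applying \eqref{eq:time} with $T=T''$ gives the stated time bound. Neither $\mathcal E_2$ nor $h_2$ depends on $\eps$, so $\gamma_t\to\gamma^*$.

(C) For $\|x\|\le1$,
\begin{equation}\label{eq:predictor}
\Big|\frac{f(x;\Theta_t)}{\alpha N_t}-\int a(w^\top x)_+\,d\nu_t\Big|\le\frac{B\avg_j|a_{j,t}|}{N_t}\le\frac{B}{\sqrt{N_t}}\to0 .
\end{equation}
The integral is the ReLU network $\sum_ja_j(w_j^\top x)_+$ evaluated at the parameter $\Theta_t/\|\Theta_t\|$. It is continuous in that parameter, uniformly over the unit ball. By (B) and \eqref{eq:margin}, its margin tends to $\gamma^*$. This proves (C).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gen}}
\begin{proof}
Almost surely, the sample satisfies $\gamma^*\ge\gamma$. By Proposition~\ref{prop:generic}(B), applied to each of the $2^n$ labelings, it also satisfies Assumption~\ref{as:nondeg} almost surely. Let $\mathcal A$ be the event that $N_t\to\infty$ and $\gamma_t\to\gamma^*$. By Theorem~\ref{thm:main}, for almost every sample and every large enough $\rho$, the conditional probability of $\mathcal A$ tends to $1$ as $m\to\infty$. Fatou's lemma and dominated convergence give
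\[
\lim_{\rho\to\infty}\ \liminf_{m\to\infty}\ \Pr(\mathcal A)=1 .
\]
So we may assume that $\Pr(\mathcal A)\ge1-\delta/2$.

Let $\mathcal F$ be the class of functions $x\mapsto\int a(w^\top x)_+\,d\nu'$, where $\nu'$ is a probability measure on $\Sph$. On $\Sph$ we have $|a|\,\|w\|\le1/2$. The contraction inequality therefore bounds the Rademacher complexity of $\mathcal F$ by $\mathfrak R_n\le1/\sqrt n$.

We use the standard Rademacher bound \citep[Theorem 3.3 and Lemma 5.7]{mohri}. For a $\lambda$-Lipschitz margin loss with values in $[0,1]$, with probability at least $1-\delta/2$, the expected loss of every $\bar f\in\mathcal F$ exceeds its empirical loss by at most $2\lambda\mathfrak R_n+\sqrt{\log(2/\delta)/(2n)}$. Take the loss that equals $1$ below $\gamma/4$, equals $0$ above $3\gamma/4$, and is linear in between. Then $\lambda=2/\gamma$.

On $\mathcal A$, let $\bar f_t\in\mathcal F$ be the function defined by $\nu_t$. For large $t$, its empirical loss is zero by \eqref{eq:margin}. For large $t$, \eqref{eq:predictor} also shows that $yf(x;\Theta_t)\le0$ implies $y\bar f_t(x)\le\gamma/4$. So the test error of $f(\cdot\,;\Theta_t)$ is at most the expected loss of $\bar f_t$, and the stated bound follows.
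\end{proof}

\end{document}
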